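\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gp}{\Gamma^{\mathrm{pred}}}
\newcommand{\Gx}{\Gamma^{\mathrm{post}}}
\newcommand{\Gi}{\Gamma^{\mathrm{int}}}
\newcommand{\Ga}{\Gamma^{\mathrm{ante}}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Near-optimal fair decisions from fair predictions\\ under arbitrary constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An employer must choose among competing applicants so that the outcome is statistically independent of a protected attribute. The simplest method is to make each applicant's predicted performance fair, and then optimize as usual. Zhu and Ryzhov showed by example that a policy which looks at the whole pool can do better. We determine how much better, and why. Call a policy ex post fair if it gives each applicant statistical parity whatever the other applications are. We prove that fair prediction earns a universal constant fraction of the value of every such policy, for any feasibility constraint, any number of applicants and groups, and any nonnegative performance distributions. For downward-closed constraints, it is always exactly optimal if and only if the constraint is a matroid. Weaker forms of fairness behave differently. When a subset of $K$ applicants is selected, the worst-case gap has order $\log\log K$ under interim fairness. Under the original ex ante definition it equals the correlation gap of the constraint, which can be nearly $\sqrt K$.
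\end{abstract}

\section{Introduction}\label{sec:intro}

A firm has $K$ applications on its desk. It may have a single opening, a cohort to fill within a budget, or several possible projects that each need a particular team. Its options form a finite set $\A\subset\mathbb{R}^K_+$, and option $d\in\A$ earns
\begin{equation}\label{eq:obj}
\sum_{k=1}^K d_kV^k,
\end{equation}
where $V^k\geq 0$ is the expected performance of candidate $k$ given the application. Each candidate also has a protected attribute $Z^k$, which may be correlated with $V^k$. The firm wants its decision to be statistically independent of these attributes.

One way to achieve this is to correct the predictions. Each $V^k$ is replaced by a score that is independent of $Z^k$, and the firm maximizes (\ref{eq:obj}) with the scores in place of the performances. We call this method \textit{fair prediction}. The scores are computed one candidate at a time, they do not depend on $\A$, and the optimization software needs no change.

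\cite{ZR22} showed that this convenience has a cost. For a single opening, they derived the best policy whose choice is independent of the protected attributes, and they gave a two-candidate example in which it strictly outperforms fair prediction. They concluded that fair decision-making should be studied as a problem class of its own, and proposed extending the study to other decision problems. This raises a basic question. Does every operational problem need its own fair policy, or is one fair score nearly enough for all of them?

The answer depends on what is held fixed when independence is checked. \textit{Ex ante} fairness, the definition of Zhu and Ryzhov, holds nothing fixed. \textit{Interim} fairness also requires that, given any one application, the decision is independent of the attributes of the other candidates. \textit{Ex post} fairness requires that, given any set of applications, the decision is independent of the attributes of the remaining candidates. For $K=1$ all three reduce to statistical parity, so the literature on prediction has had no reason to separate them. Fair prediction satisfies all three. Our results come in three parts:

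\begin{enumerate}
\item No ex post fair policy beats fair prediction by more than a \textit{universal constant} factor. The constant does not depend on $\A$, on $K$, on the number or sizes of the groups, or on the distributions. This is our main theorem.
\item Among downward-closed families of sets, the factor equals one exactly for matroids. This covers single hires and cohorts of a given size.
\item Under the two weaker notions no universal constant exists, and we find the worst-case factor for each. For a single hire under ex ante fairness it is less than $e/(e-1)$, and at most $4/3$ with two groups of equal size. Both constants are sharp.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Fairness & One hire out of $K$ & All matroids & All families of subsets of $K$ candidates\\ \hline
Ex ante & $\left(1-(1-1/K)^K\right)^{-1}$ & $e/(e-1)$ & $\sqrt K$, up to a logarithmic factor\\
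Interim & $1$ & $1$ & $\Theta(\log\log K)$\\
Ex post & $1$ & $1$ & at most $256$\\ \hline
\end{tabular}
\caption{Worst-case ratio between the best fair policy and fair prediction.}\label{tab:main}
\end{table}

Table \ref{tab:main} also shows where the advantage found by Zhu and Ryzhov comes from. In their problem, all of it is obtained by letting a candidate's prospects depend on the protected attributes of the rivals. In general problems, a firm that owes each candidate parity against every possible set of rivals can gain only a bounded factor by designing a policy from scratch.

\section{Related work}\label{sec:lit}

Four lines of research bear on our results.

\textit{1) Fair predictions and representations.} The idea of removing protected information before a decision is made underlies fair representation learning \citep{Zemel13}. Under statistical parity, the optimal regression function averages the quantile functions of the groups \citep{Chzhen20,LeGouic20}; see \cite{Feng26} for other losses. \cite{SY24} characterize all signals that are independent of protected information and establish the optimality of quantile signals, and \cite{KRW17} use within-group quantiles to compare candidates. Our Proposition \ref{prop:pipeline} is a simple consequence of these ideas. The policies against which we measure fair prediction need not pass through individual signals at all.

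\textit{2) Fairness when candidates compete.} Guarantees for individual classifiers may not survive composition or selection \citep{DI19,KZA21}. \cite{SKO26} show that scoring functions can miss the best tradeoff between utility and fairness in ranking. The closest work to ours is \cite{ZR22}. These papers exhibit gaps between scoring and deciding. To our knowledge, neither a constant bound valid for all constraints and group structures nor a characterization of the constraints without a gap was known.

\textit{3) Mechanism design.} We borrow the terms ex ante, interim and ex post from this field. Our results on ex ante fairness use the correlation gap and the associated relaxation \citep{ADSY12,Yan11,Alaei14,CVZ14}, together with an argument of the kind used by \cite{CCPV11}. The inequality behind our positive result for matroids is of the type introduced by \cite{Border91}. These tools use the marginal behavior of one candidate at a time. Theorem \ref{thm:interim} shows that this information cannot yield a universal constant.

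\textit{4) Spread measures and selector processes.} A random set is spread if it contains each given subset with suitably small probability. Such measures lead to lower bounds on the expected maximum of nonnegative linear forms in independent variables \citep{ALWZ21,PP24}. Recent proofs in this area use spreadness through an orthogonal expansion \citep{Li26}, including by a second moment calculation \citep{PT26}, and our Lemma \ref{lem:second} is in the same spirit. Our difficulty is that an ex post fair policy supplies no single measure. It supplies one for each assignment of candidates to groups, and these only have consistent marginals. This is the no-signalling condition of \cite{PR94}. The complex-analytic argument of Section \ref{sec:proof} is designed to work under that weaker condition.

\section{Fair policies and their properties}\label{sec:model}

The applications $(X^k,Z^k)$, $k=1,\dots,K$, are independent but need not be identically distributed. We refer to their distributions as the \textit{population}, and treat it as known. The attribute $Z^k$ takes finitely many values, with shares $\rho_{k,z}=P(Z^k=z)>0$, and we write $\mathbf Z=(Z^1,\dots,Z^K)$. The performance $V^k$ is a nonnegative integrable function of application $k$.

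Let $Q_{k,z}$ be the quantile function of $V^k$ given $Z^k=z$. After appending a random tie-breaker to $X^k$, we may write $V^k=Q_{k,Z^k}(U^k)$, where the within-group rank $U^k$ is a function of application $k$, is uniform on $(0,1)$, and is independent of $Z^k$.

A policy is a possibly randomized map from the applications to a decision $D\in\A$. Its value is $\E\sum_kD_kV^k$. We put
\[
h(w)=\max_{d\in\A}\sum_kd_kw_k,
\]
which is convex and nondecreasing. Subsets of $\{1,\dots,K\}$ are identified with their indicator vectors, and $\A$ is called a \textit{selection problem} if $\A\subseteq\{0,1\}^K$. We discard any candidate with $d_k=0$ for all $d\in\A$. In a selection problem we then have $h(w)\geq\max_kw_k$ for $w\geq0$.

For $T\subseteq\{1,\dots,K\}$, a policy is \textit{fair given $T$} if
\begin{equation}\label{eq:fair}
\text{the law of }\left(D,(X^k)_{k\in T}\right)\text{ given }\mathbf Z=\mathbf z\text{ depends only on }(z_k)_{k\in T}.
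\end{equation}
Equivalently, $D$ is independent of the attributes outside $T$, conditionally on the applications in $T$. The policy is \textit{ex ante fair} if (\ref{eq:fair}) holds for $T=\emptyset$, \textit{interim fair} if it holds whenever $|T|\leq1$, and \textit{ex post fair} if it holds for all $T$. The suprema of the value over these three classes are denoted by $\Ga\geq\Gi\geq\Gx$.

The model of \cite{ZR22} has i.i.d.\ candidates, two groups, $V^k=\beta^\top X^k$, and one hire. They also require each index to be chosen with probability $1/K$, which can be arranged at no cost by relabeling the candidates at random. Thus $\Ga$ is the value of their ideal fair policy.

Section \ref{sec:why} motivates the stronger notions, Section \ref{sec:pred} defines fair prediction, and Section \ref{sec:tails} gives a bound that we will use repeatedly.

\subsection{Why we look beyond ex ante fairness}\label{sec:why}

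In the example of \cite{ZR22}, $K=2$ and the quantile functions are $\frac38+\frac u4$ in group $0$ and $u$ in group $1$. Both distributions are symmetric about $\frac12$, so their ideal policy hires the candidate with the higher performance. Consider a group $1$ candidate of rank $\frac14$. This person is hired with probability $\frac14$ if the rival is from group $1$, and is never hired if the rival is from group $0$. Interim fairness rules out such effects.

Ex post fairness has an equally direct meaning. By changing one attribute at a time, we see that it suffices to check (\ref{eq:fair}) for $|T|=K-1$. An auditor may therefore freeze all applications but one, and fill the last place with a random member of a group of the auditor's choice. The policy is ex post fair when that choice of group has no effect on the distribution of the outcome, for almost every frozen pool. The guarantee given to a candidate then does not rely on the other applicants being a representative sample.

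\subsection{Why we use one particular prediction}\label{sec:pred}

The optimal fair prediction of \cite{Chzhen20} and \cite{LeGouic20} is $v_k(U^k)$, where
\[
v_k(u)=\sum_z\rho_{k,z}Q_{k,z}(u)=\E(V^k\mid U^k=u).
\]
The \textit{fair prediction policy} chooses $d\in\A$ to maximize $\sum_kd_kv_k(U^k)$. Its value is
\[
\Gp=\E\,h\left(v_1(U^1),\dots,v_K(U^K)\right).
\]
With one hire and i.i.d.\ candidates, this is the value of hiring the highest within-group rank. No other fair score does better, even one that is tailored to $\A$. The proof of this fact is in the Appendix.

\begin{prop}\label{prop:pipeline}
For each $k$, let $S^k$ be computed from application $k$ and independent private randomness, and suppose that $S^k$ is independent of $Z^k$. Any policy that uses only $S^1,\dots,S^K$ is ex post fair and has value at most $\Gp$. In particular, $\Gp\leq\Gx$.
\end{prop}

\subsection{A bound in terms of upper tails}\label{sec:tails}

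For $t>0$, let $B_t=\{k:v_k(U^k)>t\}$. This set has independent coordinates and is independent of $\mathbf Z$. Given a policy, define the nonincreasing function
\[
y(t)=\sum_k\max_z\E\left(D_k1_{\{k\in B_t\}}\mid Z^k=z\right),
\]
and let $\mathbf z^t$ be a vector of groups attaining these maxima.

\begin{lem}\label{lem:tails}
The value of any policy is at most $\int_0^\infty y(t)\,dt$. If the policy is interim fair, then
\begin{equation}\label{eq:profile}
y(t)=\E\Big(\sum_{k\in B_t}D_k\,\Big|\,\mathbf Z=\mathbf z^t\Big).
\end{equation}
\end{lem}

\pf Fix $k$. Choose measures $\mu_z$ on $[0,1)$ such that $Q_{k,z}(u)=\mu_z([0,u])$ for almost every $u$, and let $\mu=\sum_z\rho_{k,z}\mu_z$. Put $a_z(s)=\E(D_k1_{\{U^k>s\}}\mid Z^k=z)$ and $a=\max_za_z$. By Fubini's theorem,
\[
\E(D_kV^k)=\sum_z\rho_{k,z}\int a_z\,d\mu_z\leq\int a\,d\mu.
\]
Since $v_k(u)=\mu([0,u])$ almost everywhere, $\mu$ is the image on $[0,1)$ of Lebesgue measure on $(0,\infty)$ under $s(t)=P(v_k(U^k)\leq t)$. As $a(1)=0$, the last integral equals $\int_0^\infty a(s(t))\,dt$. Here $a(s(t))$ is the $k$th term of $y(t)$, so summing over $k$ proves the first claim. The second follows from (\ref{eq:fair}) with $T=\{k\}$.\qed

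\section{Performance of fair prediction}\label{sec:results}

Section \ref{sec:universal} states the universal bound. Section \ref{sec:matroid} determines when fair prediction loses nothing, and Section \ref{sec:weaker} treats the two weaker notions of fairness.

\subsection{A universal bound under ex post fairness}\label{sec:universal}

\begin{thm}\label{thm:main}
For every $K$, every finite nonempty $\A\subset\mathbb{R}^K_+$, and every population,
\[
\Gp\leq\Gx\leq256\,\Gp.
\]
\end{thm}

Nothing is assumed about $\A$. It may encode budgets, conflicts, prerequisites, indivisible teams, or roles of different importance. Groups may be arbitrarily rare and may have arbitrarily different tails. The same $K$ scores serve all of these problems, and each decision requires one deterministic linear optimization over $\A$. If that optimization is solved only to within a factor $\lambda$, the guarantee becomes $256\lambda$. We have not tried to optimize the constant. The proof occupies Section \ref{sec:proof}.

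\subsection{Characterization of exact optimality}\label{sec:matroid}

\begin{thm}\label{thm:matroid}
Let $\A$ be a selection problem that is closed under taking subsets. The following are equivalent:
\begin{itemize}
\item[i)] $\A$ is the family of independent sets of a matroid.
\item[ii)] $\Gi=\Gp$ for every population.
\item[iii)] $\Gx=\Gp$ for every population.
\end{itemize}
\end{thm}

\pf For a matroid, optimality of the greedy algorithm \citep{Edmonds70} gives
\begin{equation}\label{eq:greedy}
h(w)=\int_0^\infty h\left(\{k:w_k>t\}\right)dt,\qquad w\geq0.
\end{equation}
For an interim fair policy, (\ref{eq:profile}) gives $y(t)\leq\E h(B_t)$. By Lemma \ref{lem:tails} and (\ref{eq:greedy}), its value is at most $\Gp$. Thus i) implies ii), which clearly implies iii).

Suppose that $\A$ is not a matroid. By the local form of the exchange axiom \citep[Thm.~39.1]{Schrijver03}, there are $I,J\in\A$ such that, after relabeling, $I\setminus J=\{1\}$, $J\setminus I=\{2,3\}$, and neither $I\cup\{2\}$ nor $I\cup\{3\}$ is in $\A$. Take groups $0$ and $1$ with equal shares. Members of $I\cap J$ have performance $4$, and candidates outside $I\cup J$ have performance $0$. For $k\leq3$, application $k$ contains a bit $b_k$ with $P(b_k=1\mid Z^k=z)=(1+z)/3$, and
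\[
V^1=1+b_1,\qquad V^2=1-b_2,\qquad V^3=1-b_3.
\]
We measure values relative to the policy that always chooses $I$. Choosing $J$ instead gains $1-b_1-b_2-b_3$.

The fair predictions replace each bit by a variable that is uniform on $\{0,\frac12,1\}$, and one of $I,J$ always maximizes the predicted total. Fair prediction therefore gains $\frac1{27}(1+3\cdot\frac12)=\frac5{54}$.

For $\mathbf z\in\{0,1\}^3$, define a measure on the vectors $b\in\{0,1\}^3$ by
\[
M_{\mathbf z}=\frac2{27}\left(\delta_{(z_1,0,0)}+\delta_{(0,z_2,0)}+\delta_{(0,0,z_3)}\right).
\]
Let $n$ be the number of zeros in $\mathbf z$. Then $M_{\mathbf z}(0)=2n/27\leq2^n/27=P(b=0\mid\mathbf z)$. Every other atom has mass $2/27$ and conditional probability $2^{n+1}/27$. We may thus define a policy that chooses $J$ with probability $M_{\mathbf z}(b)/P(b\mid\mathbf z)$, and $I$ otherwise.

Under this policy, $P(D=J,\,b\mid\mathbf z)=M_{\mathbf z}(b)$. For every $T$, the marginals of $M_{\mathbf z}$ and of $P(\cdot\mid\mathbf z)$ on the coordinates in $T$ depend only on $(z_k)_{k\in T}$, so the policy is ex post fair. It gains $\E(2n/27)=\frac6{54}$, and iii) fails.\qed

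\medskip
The equality $\Gi=\Gp$ used only (\ref{eq:greedy}). It therefore also holds when exactly $m$ candidates must be hired, and when all candidates are ranked and the positions carry fixed weights. In particular, whenever the ideal policy of \cite{ZR22} strictly beats fair prediction, it violates interim fairness.

\subsection{Matching bounds for weaker notions of fairness}\label{sec:weaker}

For matroids, interim and ex post fairness give the same value. In general they do not, and Theorem \ref{thm:main} fails under interim fairness, although very slowly. The results of this subsection are proved in the Appendix. All suprema of ratios are over instances with a positive denominator.

\begin{thm}\label{thm:interim}
There are absolute constants $c,C>0$ such that, for $K\geq3$,
\[
c\log\log K\leq\sup\frac{\Gi}{\Gp}\leq C\log\log K,
\]
where the supremum is over all selection problems and populations with $K$ candidates.
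\end{thm}

Under ex ante fairness we can identify the worst case for each constraint. For $x\in[0,1]^K$, let $B(x)$ contain each $k$ independently with probability $x_k$. The \textit{correlation gap} of a selection problem is
\[
\gamma(\A)=\sup_{x\in\operatorname{conv}\A,\;w\geq0}\frac{\sum_kw_kx_k}{\E\,h(w\circ B(x))},
\]
where $\circ$ denotes the coordinatewise product. Write $c_n=1-(1-1/n)^n$.

\begin{thm}\label{thm:ante}
Let $\A$ be a selection problem.
\begin{itemize}
\item[i)] The supremum of $\Ga/\Gp$ over all populations equals $\gamma(\A)$, and two groups suffice to approach it. For one hire it equals $1/c_K$, and i.i.d.\ candidates suffice.
\item[ii)] If $\A$ is a matroid and all shares are at least $1/G$ for an integer $G\geq2$, then $\Ga\leq\Gp/c_G$. The constant is sharp, even for one hire, two groups and i.i.d.\ candidates.
\item[iii)] We always have $\gamma(\A)\leq3\sqrt K$. If $K$ is a perfect square, some $\A$ has $\gamma(\A)\geq\sqrt K/(2+\log K)$.
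\end{itemize}
\end{thm}

In the model of \cite{ZR22} with nonnegative performance, ranking by within-group percentile thus retains more than $1-1/e$ of the ideal value, and at least $3/4$ of it if the groups have equal size.

\section{Proof of the universal bound}\label{sec:proof}

Fix an ex post fair policy. We first divide the ranks of each candidate into levels. For $j\in\mathbb{Z}$, let
\[
J_{kj}=\{u\in(0,1):4^j\leq v_k(u)<4^{j+1}\},\qquad p_{kj}=P(U^k\in J_{kj}),
\]
and keep only the pairs $(k,j)$ with $p_{kj}>0$. Define
\[
\mu_{kj}=\max_z\E\left(D_k1_{\{U^k\in J_{kj}\}}\mid Z^k=z\right),
\]
and let the group $z_{kj}$ attain the maximum. Because every $Q_{k,z}$ is nondecreasing,
\[
\sum_z\rho_{k,z}\sup_{J_{kj}}Q_{k,z}=\sup_{J_{kj}}v_k\leq4^{j+1}.
\]
Also, every $Q_{k,z}$ vanishes where $v_k$ does. The value of the policy is therefore at most $\sum_{k,j}4^{j+1}\mu_{kj}$. It suffices to prove, for every finite set $\mathcal E$ of pairs, that
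\begin{equation}\label{eq:goal}
\sum_{(k,j)\in\mathcal E}4^j\mu_{kj}\leq64\,\Gp.
\end{equation}

The difficulty is that the left side uses a different group for each level of each candidate, and no actual pool realizes all of these choices. We encode them in a polynomial, which we can control as long as each candidate's levels have total weight at most one. We then substitute an analytic function that, at each point of the imaginary axis, concentrates the weight on a few levels. The maximum principle carries the resulting bound to the real axis, where the derivative at zero counts every level in full.

\subsection{The polynomial of a fair policy}

A \textit{pattern} is a subset $\alpha\subseteq\mathcal E$ with at most one pair for each candidate. For $x\in\mathbb{C}^{\mathcal E}$, write $x^\alpha=\prod_{e\in\alpha}x_e$, and let $\partial^\alpha$ be the corresponding partial derivative. For $d\in\A$, define
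\[
m_d(\alpha)=P\left(D=d,\;U^k\in J_{kj}\text{ for all }(k,j)\in\alpha\mid\mathbf Z=\mathbf z\right),
\]
where $\mathbf z$ is any vector with $z_k=z_{kj}$ for all $(k,j)\in\alpha$. By ex post fairness, the other coordinates of $\mathbf z$ do not matter. Since the ranks are independent and uniform given $\mathbf Z$,
\begin{equation}\label{eq:spread}
\sum_{d\in\A}m_d(\alpha)=p^\alpha.
\end{equation}
Let $\Phi_d(x)=\sum_\alpha m_d(\alpha)x^\alpha$, where all sums over $\alpha$ run over patterns.

Call $x\in\mathbb{C}^{\mathcal E}$ \textit{admissible} if there are weights $\theta_e>0$ such that
\begin{equation}\label{eq:adm}
\sum_{j:(k,j)\in\mathcal E}\theta_{kj}\leq1\quad\text{for all }k,\qquad|\theta_e+x_e|\leq\theta_e-|x_e|^2\quad\text{for all }e\in\mathcal E.
\end{equation}

\begin{lem}\label{lem:positive}
If $x$ is admissible, then for every $d\in\A$ and every pattern $\alpha$,
\[
|\partial^\alpha\Phi_d(x)|\leq m_d(\alpha),\qquad\sum_{\alpha'}|x^{\alpha'}|^2\,|\partial^{\alpha'}\Phi_d(x)|\leq P(D=d).
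\]
\end{lem}

\pf Consider an auxiliary experiment, with expectation $\E'$. Independently for each $k$, pick at most one pair $(k,j)\in\mathcal E$, with probabilities $\theta_{kj}$. Draw application $k$ from group $z_{kj}$ if $(k,j)$ was picked, and from any fixed group if no pair was picked. Run the policy on this pool. Let $\omega$ be the set of picked pairs $(k,j)$ for which $U^k\in J_{kj}$.

The event $\{D=d,\ \alpha\subseteq\omega\}$ has probability $\theta^\alpha m_d(\alpha)$, because $m_d(\alpha)$ does not depend on the groups of the other candidates. Expanding a product, we obtain the polynomial identity
\[
\Phi_d(w)=\E'\Big(1_{\{D=d\}}\prod_{e\in\omega}\Big(1+\frac{w_e}{\theta_e}\Big)\Big),
\]
and hence
\[
\partial^\alpha\Phi_d(w)=\frac1{\theta^\alpha}\,\E'\Big(1_{\{D=d,\ \alpha\subseteq\omega\}}\prod_{e\in\omega\setminus\alpha}\Big(1+\frac{w_e}{\theta_e}\Big)\Big).
\]
Put $r_e=-|x_e|^2$. By (\ref{eq:adm}), $|1+x_e/\theta_e|\leq1+r_e/\theta_e\leq1$. It follows that
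\[
|\partial^\alpha\Phi_d(x)|\leq\partial^\alpha\Phi_d(r)\leq\partial^\alpha\Phi_d(0)=m_d(\alpha).
\]
Finally, the Taylor expansion of $\Phi_d$ at $r$ gives $\sum_\alpha|x^\alpha|^2\partial^\alpha\Phi_d(r)=\Phi_d(0)=P(D=d)$.\qed

\subsection{Bound on a second moment}

We now bring in the ranks seen by the fair prediction policy. Let $\xi_{kj}=1_{\{U^k\in J_{kj}\}}/p_{kj}$, so that $\E\xi_{kj}=1$.

\begin{lem}\label{lem:second}
For each $d\in\A$, let $x_d$ be an admissible vector, with weights that may depend on $d$. Then $H=\sum_d\Phi_d(x_d\circ\xi)$ satisfies $\E|H|^2\leq1$.
\end{lem}

\pf Expanding $\Phi_d$ at $x_d$ gives
\[
H=\sum_\alpha c_\alpha(\xi-1)^\alpha,\qquad c_\alpha=\sum_dx_d^\alpha\,\partial^\alpha\Phi_d(x_d).
\]
By independence, terms whose patterns involve different sets of candidates are orthogonal. For one candidate, the covariance matrix of $(\xi_{kj})_j$ is $\operatorname{diag}(1/p_{kj})-\mathbf 1\mathbf 1^\top$. In the positive semidefinite order it lies between $0$ and $\operatorname{diag}(1/p_{kj})$. For a fixed set of candidates, the Gram matrix of the variables $(\xi-1)^\alpha$ is the tensor product of these covariance matrices. Consequently,
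\[
\E|H|^2\leq\sum_\alpha\frac{|c_\alpha|^2}{p^\alpha}.
\]
By the Cauchy--Schwarz inequality, the first part of Lemma \ref{lem:positive}, and (\ref{eq:spread}),
\[
|c_\alpha|^2\leq\Big(\sum_d|\partial^\alpha\Phi_d(x_d)|\Big)\Big(\sum_d|x_d^\alpha|^2|\partial^\alpha\Phi_d(x_d)|\Big)\leq p^\alpha\sum_d|x_d^\alpha|^2|\partial^\alpha\Phi_d(x_d)|.
\]
The second part of Lemma \ref{lem:positive} now gives $\E|H|^2\leq\sum_dP(D=d)=1$.\qed

\subsection{A function that separates the levels}

Let $\mathbb{H}=\{\zeta\in\mathbb{C}:\re\zeta\geq0\}$. For real $t\neq0$, put
\[
s(t)=|t|^{1/2}+|t|^{-1/2}\geq2,\qquad\vartheta(t)=\frac1{3s(t)}.
\]
We claim that
\begin{equation}\label{eq:sum}
\sum_{j\in\mathbb{Z}}\vartheta(4^jt)\leq1.
\end{equation}
By shifting $j$, we may assume that $a=|t|^{1/2}\in(\frac12,1]$. Then
\[
\sum_j\frac1{s(4^jt)}\leq\sum_{j\leq0}2^ja+\sum_{j\geq1}\frac1{2^ja}=2a+\frac1a\leq3,
\]
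which is (\ref{eq:sum}).

\begin{lem}\label{lem:phi}
There is a function $\varphi$, continuous on $\mathbb{H}$ and analytic in its interior, such that:
\begin{itemize}
\item[i)] $\varphi(0)=0$, and $\varphi(\sigma)=\sigma/32+o(\sigma)$ as $\sigma\searrow0$.
\item[ii)] $e^{-2\zeta}\varphi(\zeta)$ is bounded on $\mathbb{H}$.
\item[iii)] $|\vartheta(t)+\varphi(it)|\leq\vartheta(t)-|\varphi(it)|^2$ for all real $t\neq0$.
\end{itemize}
\end{lem}

\pf Using the principal square root, define
\[
\psi(\zeta)=\frac{\zeta^{1/2}(1+\zeta)}{\sqrt8},\qquad q(\zeta)=\frac{\zeta}{1+\psi(\zeta)},\qquad\varphi(\zeta)=\frac1{16}\left(\frac{\sinh^2\zeta}{\zeta}-\frac{q(\zeta)}2\right).
\]
For nonzero $\zeta\in\mathbb{H}$, the number
\begin{equation}\label{eq:recip}
\frac{1+\psi(\zeta)}{\zeta}=\frac1\zeta+\frac{\zeta^{-1/2}+\zeta^{1/2}}{\sqrt8}
\end{equation}
has positive real part. Hence $1+\psi$ has no zeros in $\mathbb{H}$, and $q$ is continuous there and analytic inside. It is bounded, since it tends to zero at infinity. The function $e^{-2\zeta}\sinh^2\zeta/\zeta=(1-e^{-2\zeta})^2/(4\zeta)$ is also bounded on $\mathbb{H}$. This proves ii). Claim i) holds because $\sinh^2\sigma/\sigma$ and $q(\sigma)$ both equal $\sigma+o(\sigma)$.

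Now let $\zeta=it$, and suppress the arguments. With $g=\sin^2t/t^2$, we have $\sinh^2\zeta/\zeta=itg$, so
\[
\varphi=\frac q{16}\left(g-\frac12+g\psi\right).
\]
Here $|g-\frac12|\leq\frac12$, and
\[
g|\psi|\leq\min\{1,t^{-2}\}\,\frac{|t|^{1/2}(1+t^2)^{1/2}}{\sqrt8}\leq\frac12.
\]
Thus $|\varphi|\leq|q|/16$. By (\ref{eq:recip}), $\re(1/q)=s/4$. Since $itg$ is purely imaginary,
\[
\re\varphi=-\frac{\re q}{32}=-\frac{|q|^2s}{128}\leq-2s|\varphi|^2.
\]
Using $\sqrt{\vartheta^2+a}\leq\vartheta+a/(2\vartheta)$ for $a\geq-\vartheta^2$, we conclude that
\[
|\vartheta+\varphi|\leq\vartheta+\re\varphi+\frac{|\varphi|^2}{2\vartheta}\leq\vartheta-\left(2s-\frac{3s}2\right)|\varphi|^2\leq\vartheta-|\varphi|^2,
\]
which is iii).\qed

\subsection{Application of the maximum principle}

For $\zeta\in\mathbb{H}$, define the random function
\begin{equation}\label{eq:H}
H(\zeta)=\sum_{d\in\A}\sum_\alpha m_d(\alpha)\prod_{(k,j)\in\alpha}\varphi(4^jd_k\zeta)\,\xi_{kj},
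\end{equation}
and the random number
\[
\tau=\max_{d\in\A}\sum_{(k,j)\in\mathcal E}4^jd_k1_{\{U^k\in J_{kj}\}}.
\]
By the definition of the levels, $\E\tau\leq\Gp$. Let
\[
f(\zeta)=\E\left(e^{-2\tau\zeta}H(\zeta)\right).
\]
This expectation is a finite sum, since $\xi$ takes finitely many values and determines $\tau$. Hence $f$ is continuous on $\mathbb{H}$ and analytic inside.

The term $(d,\alpha)$ in (\ref{eq:H}) vanishes unless $U^k\in J_{kj}$ for all $(k,j)\in\alpha$. In that case $\sum_{(k,j)\in\alpha}4^jd_k\leq\tau$. By Lemma \ref{lem:phi}(ii), $f$ is therefore bounded on $\mathbb{H}$.

For real $t$ and $d\in\A$, the vector with coordinates $\varphi(i4^jd_kt)$ is admissible. Indeed, if $d_kt\neq0$, we take $\theta_{kj}=\vartheta(4^jd_kt)$ and apply (\ref{eq:sum}) and Lemma \ref{lem:phi}(iii). If $d_kt=0$, the coordinates of candidate $k$ vanish, and we take $\theta_{kj}=\vartheta(4^j)$. Lemma \ref{lem:second} then gives $|f(it)|\leq\E|H(it)|\leq1$.

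By the Phragm\'en--Lindel\"of principle, a bounded continuous function on $\mathbb{H}$ that is analytic inside, and has modulus at most $1$ on the imaginary axis, has modulus at most $1$ everywhere. So $f(\sigma)\leq1$ for $\sigma>0$. On the other hand, we have $\sum_dm_d(\emptyset)=1$, $\E\xi_{kj}=1$, and $\sum_dd_km_d(\{(k,j)\})=\mu_{kj}$. Lemma \ref{lem:phi}(i) yields
\[
f(\sigma)=1+\sigma\Big(\frac1{32}\sum_{(k,j)\in\mathcal E}4^j\mu_{kj}-2\,\E\tau\Big)+o(\sigma),\qquad\sigma\searrow0.
\]
The coefficient of $\sigma$ cannot be positive. This proves (\ref{eq:goal}), and with it Theorem \ref{thm:main}.\qed

\section{Conclusion}

We have measured the difference between making a fair decision and optimizing fair predictions. If parity is owed to each candidate whatever the rest of the pool looks like, one score per candidate is within a constant factor of optimal under every constraint, and is exactly optimal under matroids. If parity is owed only on average over pools, a purpose-built policy can gain as much as the correlation gap. The choice between the two approaches is thus largely a choice of which guarantee to offer.

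Several questions remain. The best constant in Theorem \ref{thm:main} is unknown: the three-candidate example of Section \ref{sec:matroid} shows only that it is at least $87/86$. Our analysis assumes exact fairness, a known population, and an objective that is additive in one performance number per candidate. It would be useful to know what survives under approximate fairness, and for objectives in which the members of a team interact.

\section{Appendix: proofs}

This section proves the remaining results. Logarithms are natural unless a base is shown.

\subsection{Proof of Proposition \ref{prop:pipeline}}

We use a standard fact about the convex order $\leq_{cx}$, which is needed again below.

\begin{lem}\label{lem:cx}
Let $W_k=\sum_iW_{ki}$, $k=1,\dots,K$, be finite sums that are independent across $k$. Suppose that $W_{ki}\leq_{cx}q_{ki}(U^k)$, with each $q_{ki}$ nondecreasing and integrable, and put $W'_k=\sum_iq_{ki}(U^k)$. Then $\E h(W)\leq\E h(W')$.
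\end{lem}

\pf For a random variable $Y$ and $p\in[0,1]$, let $\Lambda_p(Y)$ be the integral of its quantile function over $(1-p,1)$. Equivalently, $\Lambda_p(Y)$ is the supremum of $\E(Y\chi)$ over random variables $0\leq\chi\leq1$ with mean $p$. This functional is subadditive, and it is additive on nondecreasing functions of one uniform variable. Moreover, $Y\leq_{cx}Y'$ exactly when the means agree and $\Lambda_p(Y)\leq\Lambda_p(Y')$ for all $p$. Hence $W_k\leq_{cx}W'_k$. Since $h$ is convex, we can replace the independent coordinates one at a time.\qed

\medskip
The law of $S^k$ given $Z^k=z$ does not depend on $z$, which gives (\ref{eq:fair}) for every $T$. Let $g_{k,z}(s)=\E(V^k\mid S^k=s,Z^k=z)$. Then
\[
W_k=\E(V^k\mid S^1,\dots,S^K)=\sum_z\rho_{k,z}\,g_{k,z}(S^k),
\]
and the value of the policy is at most $\E h(W)$. Because $S^k$ has the same law in every group, Jensen's inequality gives $g_{k,z}(S^k)\leq_{cx}Q_{k,z}(U^k)$. Lemma \ref{lem:cx} yields $\E h(W)\leq\Gp$. Taking $S^k=U^k$ shows that fair prediction is ex post fair.\qed

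\subsection{Proof of Theorem \ref{thm:interim}: lower bound}

Fix $L\geq1$ and put
\[
n=2^L,\qquad N=(L+1)^n,\qquad M=2^nN,\qquad p_j=N^{-2^{-j}},\quad j=1,\dots,L.
\]
Then $p_1<\dots<p_L\leq\frac12$. Divide $K=nM$ i.i.d.\ candidates into $M$ teams of size $n$. The firm may hire one team or nobody. There are $L$ groups with equal shares. A member of group $j$ is \textit{strong} with probability $p_j$ and then has performance $L2^{-j}$. Otherwise the performance is zero.

The fair prediction is $v(u)=\sum_j2^{-j}1_{\{u>1-p_j\}}$. If $j$ is the least index with $u>1-p_j$, then $v(u)\leq2^{1-j}$, so $N^{v(u)/2}\leq1/p_j$. Therefore $\E N^{v(U)/2}\leq L+1$. By Jensen's inequality, and bounding the maximum over teams by the sum,
\[
N^{\Gp/2}\leq M(L+1)^n\leq N^3.
\]
Thus $\Gp\leq6$.

Consider a team with groups $\mathbf z=(z_1,\dots,z_n)$. The point $q_k=2^{z_k}/(2n)$ lies in the polytope $\{b\in[0,1]^n:\sum_k2^{-z_k}b_k\leq\frac12\}$, whose vertices have at most one fractional coordinate. Write $q$ as a mixture of vertices and round that coordinate at random, preserving its mean. We obtain a law $\mu_{\mathbf z}$ on $\{0,1\}^n$ with mean $q$, supported on vectors with $\sum_k2^{-z_k}b_k\leq1$. For such a vector $b$, the probability that it is the team's set of strong members satisfies $P(b\mid\mathbf z)\geq N^{-1}2^{-n}=1/M$.

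On observing $b$ and $\mathbf z$, declare the team eligible with probability $\mu_{\mathbf z}(b)/(MP(b\mid\mathbf z))\leq1$, independently across teams. Hire the first eligible team, if there is one. Given the groups, each team is eligible with probability $1/M$. It is eligible with member $k$ strong with probability $q_k/M$, which depends only on $z_k$. The policy is therefore interim fair. Its value is
\[
\left(1-(1-1/M)^M\right)\sum_{k=1}^nL2^{-z_k}q_k=\left(1-(1-1/M)^M\right)\frac L2\geq\frac L4.
\]
Hence $\Gi/\Gp\geq L/24$, while $\log\log K\leq2L$. For other values of $K$, take the largest such instance that fits and add candidates with zero performance. For small $K$, use $\Gi\geq\Gp$.\qed

\subsection{Proof of Theorem \ref{thm:interim}: upper bound}

Fix an interim fair policy. Let $\nu$ be the law of $D$, which is the same for every value of $\mathbf Z$, and write $R=\Gp>0$. We bound the integral in Lemma \ref{lem:tails} in three steps.

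\medskip\noindent\textit{Step 1: only $O(\log K)$ levels matter.} We have $y(t)\leq\E|B_t|\leq K$, so the range $t\leq R/K$ contributes at most $R$. For $t\geq2R$, Markov's inequality gives $P(B_t\neq\emptyset)\leq\frac12$, and then
\[
\E|B_t|\leq-\log P(B_t=\emptyset)\leq2P(B_t\neq\emptyset).
\]
This range contributes at most $2\E\max_kv_k(U^k)\leq2R$. With $N=\lceil\log_2K\rceil$ and $t_j=2^{-j}R$, the value is therefore at most $3R+\sum_{j=0}^Nt_jy(t_j)$.

Let $g=\lceil\log_2(4(N+1)\log(K+1))\rceil$, and let $\mathcal J\subseteq\{0,\dots,N\}$ be a residue class modulo $g$. We will show that $\sum_{j\in\mathcal J}t_jy(t_j)\leq5R$. The value is then at most $(3+5g)R$, which proves the bound.

\medskip\noindent\textit{Step 2: one decision can serve all levels in $\mathcal J$.} We construct a set $D\sim\nu$, mutually independent sets $B'_j$ with the laws of $B_{t_j}$, and sets $I_j\subseteq D\cap B'_j$, such that
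\begin{equation}\label{eq:serve}
t_j\E|I_j|\geq\frac12\left(t_jy(t_j)-\frac R{N+1}\right),\qquad j\in\mathcal J.
\end{equation}
Suppose that this has been done for the indices $i<j$ in $\mathcal J$, and let $I=(I_i)_{i<j}$. For the first index, $I$ is an empty list. Since $t_i\E|I_i|\leq t_i\E h(B_{t_i})\leq R$, the Shannon entropy of $I_i$ is at most $(1+2^i)\log(K+1)$. Summing over $i\leq j-g$, we obtain
\begin{equation}\label{eq:entropy}
t_j\operatorname{Ent}(I)\leq4R\,2^{-g}\log(K+1)\leq\frac R{N+1}.
\end{equation}

By (\ref{eq:profile}), we can adjoin to $(I,D)$ a set $B$ with the law of $B_{t_j}$ such that $\E|D\cap B|=y(t_j)$. We remove the dependence between $B$ and $I$ by a sequential coupling in the manner of \cite{Marton96}. Let $p_k=P(k\in B)$ and $q_k=P(k\in B\mid I,B\cap\{1,\dots,k-1\})$. The relative entropy between Bernoulli laws satisfies
\[
\operatorname{kl}(q\,\|\,p)\geq q-\log(1-p+pe)\geq q-2p.
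\]
Since $B$ has independent coordinates, the chain rule shows that $\sum_k\E\operatorname{kl}(q_k\,\|\,p_k)$ is the mutual information of $I$ and $B$. Hence $\sum_k\E(q_k-2p_k)_+\leq\operatorname{Ent}(I)$.

Realize the law of $(I,B,D)$ as follows. Draw $I$ and, independently, i.i.d.\ uniform variables $W_k$. In order, place $k$ in $B$ if $W_k<q_k$. Then draw $D$ from its conditional law given $(I,B)$.

Form $B'_j$ by retaining each $k$ with $W_k<2p_k$ independently with probability $\max\{\frac12,p_k\}$. This set has the law of $B_{t_j}$ and is independent of $I$. With $I_j=D\cap B'_j$,
\[
\E|I_j|\geq\frac12\Big(\E|D\cap B|-\sum_k\E(q_k-2p_k)_+\Big)\geq\frac12\left(y(t_j)-\operatorname{Ent}(I)\right).
\]
Together with (\ref{eq:entropy}), this gives (\ref{eq:serve}).

Finally, redraw $(B'_i)_{i<j}$ from its previous conditional law given $I$, using fresh randomness. These sets keep their joint law and are independent of $B'_j$. The inclusions $I_i\subseteq D$ and $I_i\subseteq B'_i$ persist, because the laws of $(I,D)$ and $(I,(B'_i)_{i<j})$ have not changed. This completes the induction.

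\medskip\noindent\textit{Step 3: comparison with fair prediction.} By Lemma \ref{lem:cx} and the inequality $\sum_jt_j1_{\{v>t_j\}}\leq2v$,
\[
\sum_{j\in\mathcal J}t_j\E|I_j|\leq\E h\Big(\sum_{j\in\mathcal J}t_jB'_j\Big)\leq\E h\Big(\sum_{j\in\mathcal J}t_jB_{t_j}\Big)\leq2R.
\]
Summing (\ref{eq:serve}) now gives $\sum_{j\in\mathcal J}t_jy(t_j)\leq5R$.\qed

\subsection{Proof of Theorem \ref{thm:ante}}

\noindent\textit{Part i).} For an ex ante fair policy, let $x=\E D\in\operatorname{conv}\A$. Candidate $k$ is selected with probability $x_k$ in every group. Since the quantile functions are nondecreasing,
\[
\E(D_kV^k)\leq\int_{1-x_k}^1v_k(u)\,du=w_kx_k,
\]
where the equality defines $w_k$ (with $w_k=0$ if $x_k=0$). The set $B=\{k:U^k>1-x_k\}$ has the law of $B(x)$, and $\E(v_k(U^k)\mid B)\geq w_k1_{\{k\in B\}}$. Jensen's inequality gives $\Gp\geq\E h(w\circ B)$. Thus $\Ga\leq\gamma(\A)\Gp$.

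Conversely, fix $w\geq0$ and a law $\nu$ on $\A$ with mean $x$. Give group $1$ the share $\varepsilon$, and let $Q_{k,0}=0$ and $Q_{k,1}(u)=\varepsilon^{-1}w_k1_{\{u>1-x_k\}}$. Then $\Gp=\E h(w\circ B(x))$. If exactly one candidate $k$ belongs to group $1$, draw $D$ from $\nu$ conditioned on $D_k=1_{\{U^k>1-x_k\}}$. Otherwise draw $D$ from $\nu$. Given any $\mathbf Z$, the decision has law $\nu$, so the policy is ex ante fair. Its value is at least $(1-\varepsilon)^{K-1}\sum_kw_kx_k$. Now let $\varepsilon\to0$.

For one hire, let $a=\sum_{k:w_k>t}x_k\leq1$. The inequality of arithmetic and geometric means, followed by concavity, gives
\[
1-\prod_{k:w_k>t}(1-x_k)\geq1-(1-a/K)^K\geq c_Ka.
\]
Integrating over $t$ shows that $\gamma\leq1/c_K$. Equality holds for $w_k=1$ and $x_k=1/K$, and the construction above then has i.i.d.\ candidates.

\medskip\noindent\textit{Part ii).} Fix an ex ante fair policy and $t>0$. On sets, $h$ is the rank function of the matroid. Mark candidate $k$ if $Z^k=z^t_k$ and an independent coin with bias $1/(G\rho_{k,z^t_k})$ lands heads. The marked set $M$ contains each candidate independently with probability $1/G$. It is independent of $D$, by ex ante fairness, and it is also independent of $B_t$. Moreover, $\E|D\cap M\cap B_t|=y(t)/G$.

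Fix a set $C$. Extend a basis of $C$ to a basis of $C\cup D$ by adding elements of $D$, using a rule that depends only on $C$ and $D$. Let $D'$ consist of the elements of $D$ that were not added. Then $|D'|\leq h(C)$, and
\[
h\left(C\cup(M\cap B_t)\right)-h(C)\geq|D\cap M\cap B_t|-|D'\cap M|.
\]
The right side has expectation at least $(y(t)-h(C))/G$. By induction, the union of $G$ independent copies of $M\cap B_t$ has expected rank at least $c_Gy(t)$. This union contains each $k$ independently with probability at most $P(k\in B_t)$. Hence $\E h(B_t)\geq c_Gy(t)$, and Lemma \ref{lem:tails} with (\ref{eq:greedy}) gives the bound.

For sharpness, consider one hire. Give group $1$ the share $1/G$, and let $Q_{k,0}=0$ and $Q_{k,1}(u)=1_{\{u>1-\lambda/K\}}$, where $e^{-\lambda/G}=1-1/G$. As $K\to\infty$, we have $\Gp\to(1-e^{-\lambda})/G=c_G/G$. In a pool with $K_1$ members of group $1$, hire from that group with probability $K_1/K$, giving priority to pools that contain a candidate with performance $1$. Within the chosen group, hire a best candidate, breaking ties uniformly. This policy is ex ante fair, and by the law of large numbers its value satisfies
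\[
\E\min\left\{K_1/K,\;1-(1-\lambda/K)^{K_1}\right\}\to1/G.
\]

\medskip\noindent\textit{Part iii).} For an ex ante fair policy with $x=\E D$, we have $y(t)\leq\sum_k\min\{x_k,P(k\in B_t)\}$. In the integral of this bound, the candidates with $x_k\geq K^{-1/2}$ contribute at most
\[
\sqrt K\sum_kx_k\E v_k(U^k)\leq\sqrt K\,\Gp.
\]
At each $t$, the other candidates contribute at most $\min\{\sqrt K,\E|B_t|\}\leq2\sqrt K\,P(B_t\neq\emptyset)$, which integrates to at most $2\sqrt K\,\Gp$. By Lemma \ref{lem:tails} and part i), $\gamma(\A)\leq3\sqrt K$.

Finally, let $\A$ consist of $\sqrt K$ disjoint teams of size $\sqrt K$, and take $w_k=1$ and $x_k=K^{-1/2}$. Then $\sum_kw_kx_k=\sqrt K$. The number $Y$ of members of a given team in $B(x)$ satisfies $\E e^Y\leq e^{e-1}$. Therefore $\E h(B(x))\leq\log\sqrt K+e-1\leq2+\log K$.\qed

\end{document}
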